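# A Counterexample and a Short Corrected Proof for the Saddle Point Regret Bound in Networked Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Koppel, Jakubiec and Ribeiro state that an Arrow-Hurwicz saddle point algorithm with step size $1/\sqrt T$ has network regret $O(\sqrt T)$ over $T$ rounds. That theorem cannot be given a simpler proof, because it is false. We exhibit three agents with fixed smooth losses that satisfy all of its hypotheses and incur regret at least $T/48$. We then give a short proof of a corrected statement. If the dual step size is $\sqrt T$ and the multiplier sets contain a ball of a specified radius, every agent has regret $O(\sqrt T)$ against arbitrary convex Lipschitz losses. The originally claimed bound is recovered within a factor of three in the original update order, and with no loss when the multipliers are updated first. The proof is the sum of three elementary inequalities.**

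## I. Introduction

In networked online learning each agent sees its own stream of convex losses and talks only to its neighbors, but its decisions are scored against the losses of the whole network. Koppel, Jakubiec and Ribeiro [1] attach a Lagrange multiplier to each link and run projected gradient descent-ascent with a single step size. Their main theorem bounds the resulting global regret by an explicit multiple of $\sqrt T$. We show that this theorem is false, even as a statement about the order of growth. The upper bounds on regret proved here therefore concern a corrected algorithm, not the one printed in [1].

For a single learner, $O(\sqrt T)$ regret follows from Zinkevich's telescoping argument [2]. The corresponding argument for the Arrow-Hurwicz method [3] controls averaged iterates [4]. The iterates themselves need not converge, even with tiny constant steps [5]. The closest precedent for our counterexample is due to Towfic and Sayed [6], who show that the distributed method can be unstable when individual agents cannot identify the unknown parameter. Their result concerns the unprojected recursion at a fixed step size. We turn the same lack of damping into a regret lower bound for the projected, horizon-tuned algorithm of [1].

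Other distributed algorithms do achieve $O(\sqrt T)$ regret. They average neighboring decisions [7], add proportional disagreement feedback to saddle point dynamics [8], or use the signs of the differences between neighbors [9], [10]. The last approach is closest to our correction. Zhang, You and Başar [9] interpret sign updates as subgradient descent on an exact penalty, and Cao and Başar [10] treat the online case. Our first inequality is a form of this exact penalty property, and our second is Zinkevich's. The third shows that a long projected dual step competes with a multiplier that changes arbitrarily from round to round. Its ingredients, unequal primal and dual scaling and a telescoping squared multiplier norm, are familiar from virtual queue methods [11]. We have not seen the counterexample or this correction of [1] elsewhere.

Section II defines regret and introduces the example, and Section III describes the algorithm. Section IV states the claim of [1], refutes it (Theorem 1), and derives the corrected bounds (Theorems 2 and 3) from one lemma. Section V examines the need for the modifications and records what the unmodified algorithm does guarantee. Section VI concludes. No result of [1] is used.

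## II. Regret in Distributed Learning

Let $\mathcal G=(V,\mathcal E)$ have $N$ nodes and $M$ directed edges, with $(k,j)\in\mathcal E$ whenever $(j,k)\in\mathcal E$. At time $t=1,\dots,T$, agent $i$ plays $\mathbf x_{i,t}$ in a nonempty compact convex set $X\subset\mathbb R^p$ and then observes a convex loss $f_{i,t}:\mathbb R^p\to\mathbb R$. Let $\tilde{\mathbf x}^*$ minimize $\sum_{t,i}f_{i,t}$ over $X$. The local and global regrets are

$$
\mathbf{Reg}_T^j=\sum_{t=1}^T\sum_{i=1}^N\big[f_{i,t}(\mathbf x_{j,t})-f_{i,t}(\tilde{\mathbf x}^*)\big],
\qquad
\mathbf{Reg}_T=\frac1N\sum_{j=1}^N\mathbf{Reg}_T^j. \tag{1}
$$

A bound on all local regrets is thus also a bound on the global regret.

For a stacked vector $\mathbf x=[\mathbf x_1;\dots;\mathbf x_N]$ put $F_t(\mathbf x)=\sum_i f_{i,t}(\mathbf x_i)$. We write $\mathbf x_t=[\mathbf x_{1,t};\dots;\mathbf x_{N,t}]$ for the stacked play at time $t$, and $\mathbf x^*=[\tilde{\mathbf x}^*;\dots;\tilde{\mathbf x}^*]$. Unmarked norms are Euclidean, and all balls are centered at the origin.

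### A. A three-agent example

Take the path $1-2-3$, with $p=1$, $X=[-2,2]$, and the time-invariant losses

$$
f_1(x)=-x,\qquad f_2(x)=\phi(x),\qquad f_3(x)=x,
\qquad
\phi(x)=\begin{cases}x^2/4,&|x|\le2,\\ |x|-1,&|x|>2.\end{cases} \tag{2}
$$

Each loss is convex, continuously differentiable and 1-Lipschitz on $\mathbb R$. Their sum is $\phi$, so $\tilde x^*=0$. Agents 1 and 3 are scored by $\phi$, although their own losses have no curvature.

## III. Arrow-Hurwicz Iterations with Two Step Sizes

The incidence matrix $\mathbf C$ is defined by $[\mathbf C\mathbf x]_{jk}=\mathbf x_j-\mathbf x_k$ for $(j,k)\in\mathcal E$, so $\mathbf C\mathbf x^*=\mathbf 0$. Edge $(j,k)$ carries a multiplier in a compact convex set $\Lambda_{jk}\subset\mathbb R^p$, and $\Lambda$ is the product of these sets. Let $\mathbf g_t$ be a subgradient of $F_t$ at $\mathbf x_t$, and let $\mathcal P$ denote Euclidean projection. Starting from any initial play in $X^N$ and from $\boldsymbol\lambda_1=\mathbf 0$, iterate

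$$
\boldsymbol\lambda_{t+1}=\mathcal P_\Lambda\big[\boldsymbol\lambda_t+\eta\,\mathbf C\mathbf x_t\big], \tag{3}
$$

$$
\mathbf x_{t+1}=\mathcal P_{X^N}\big[\mathbf x_t-\epsilon\,(\mathbf g_t+\mathbf C^\top\boldsymbol\nu_t)\big]. \tag{4}
$$

We call the choice $\boldsymbol\nu_t=\boldsymbol\lambda_t$ the *simultaneous order* and $\boldsymbol\nu_t=\boldsymbol\lambda_{t+1}$ the *dual-first order*. Both are causal. Both are distributed, because block $j$ of $\mathbf C^\top\boldsymbol\nu$ is the sum of $\boldsymbol\nu_{jk}-\boldsymbol\nu_{kj}$ over the neighbors $k$ of $j$. The algorithm of [1, (13)-(14)] is the simultaneous order with $\eta=\epsilon$.

For the example of Section II-A, start all variables at zero and suppose each $\Lambda_{jk}$ contains $[-2,2]$. The iterates then have the form

$$
\mathbf x_t=[u_t;\,0;\,-u_t],\qquad
\lambda_{12,t}=\lambda_{23,t}=v_t,\qquad
\lambda_{21,t}=\lambda_{32,t}=-v_t. \tag{5}
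$$

Indeed, at such a point $\mathbf g_t=[-1;0;1]$, $\mathbf C^\top\boldsymbol\lambda_t=[2v_t;0;-2v_t]$, and $x_{1,t}-x_{2,t}=x_{2,t}-x_{3,t}=u_t$. The simultaneous order therefore preserves (5), with $u_1=v_1=0$ and

$$
u_{t+1}=u_t+\epsilon(1-2v_t),\qquad v_{t+1}=v_t+\eta u_t, \tag{6}
$$

for as long as these values stay in $[-2,2]$. In the dual-first order, $v_{t+1}$ replaces $v_t$ in the first equation. Since $\phi$ is even and $\phi(0)=0$,

$$
\mathbf{Reg}_T^1=\mathbf{Reg}_T^3=\sum_{t=1}^T\phi(u_t),\qquad
\mathbf{Reg}_T=\frac23\sum_{t=1}^T\phi(u_t). \tag{7}
$$

## IV. Regret Bounds

The hypotheses of [1] are as follows.

**Assumption 1** *The graph is connected and has diameter $D$. The operator norm of $\mathbf C$ is $\Gamma$.*

**Assumption 2** *Subgradients of $F_t$ have norm at most $L$.*

**Assumption 3** *Every $f_{i,t}$ is $K$-Lipschitz.*

**Assumption 4** *Every point of $X$ has norm at most $C_{\mathbf x}/N$.*

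**Assumption 5** *Every point of $\Lambda_{jk}$ has 1-norm at most $C_{\boldsymbol\lambda}$, where $C_{\boldsymbol\lambda}\ge DNK+1$.*

These give $\|\boldsymbol\lambda\|^2\le MC_{\boldsymbol\lambda}^2$ on $\Lambda$. With $A:=\max_{\boldsymbol\lambda\in\Lambda}\|\mathbf C^\top\boldsymbol\lambda\|$, they also give

$$
\|\mathbf g_t+\mathbf C^\top\boldsymbol\nu_t\|\le L+A\le L+\Gamma\sqrt M C_{\boldsymbol\lambda}=:L_{\mathbf x},
\qquad
\|\mathbf C\mathbf x_t\|\le\Gamma C_{\mathbf x}=:L_{\boldsymbol\lambda}. \tag{8}
$$

Theorems 1 and 2 of [1] claim that under Assumptions 1-5, in the simultaneous order with $\epsilon=\eta=1/\sqrt T$, the global regret and every local regret are at most

$$
B_T:=\frac{\sqrt T}{2}\Big(\|\mathbf x_1-\mathbf x^*\|^2+MC_{\boldsymbol\lambda}^2+L_{\mathbf x}^2+L_{\boldsymbol\lambda}^2\Big), \tag{9}
$$

where $\mathbf x_1$ is the stacked initial play.

### A. Failure of the original bound

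Read literally, Assumption 5 permits $\Lambda=\{\mathbf 0\}$, which switches off cooperation. Our counterexample does not use that loophole. It allows the full ball of any admissible radius, and no projection is ever active.

**Theorem 1** *The example (2), with $\Lambda_{jk}=[-C_{\boldsymbol\lambda},C_{\boldsymbol\lambda}]$ for any $C_{\boldsymbol\lambda}\ge7$, satisfies Assumptions 1-5 with constants independent of $T$. For every $T\ge4$, the simultaneous order started at zero with $\epsilon=\eta=1/\sqrt T$ has*

$$
\mathbf{Reg}_T\ge\frac T{48},\qquad \mathbf{Reg}_T^1=\mathbf{Reg}_T^3\ge\frac T{32}. \tag{10}
$$

**Proof:** The assumptions hold with $N=3$, $M=4$, $D=2$, $\Gamma=\sqrt6$, $K=1$, $L=\sqrt3$ and $C_{\mathbf x}=6$.

Let $(u_t,v_t)$ solve (6), and put $z_t=(1-2v_t)+\mathrm i\sqrt2\,u_t$. Then $z_1=1$ and $z_{t+1}=(1+\mathrm i\sqrt{2/T})\,z_t$. For $t\le T+1$ it follows that

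$$
1\le|z_t|\le(1+2/T)^{T/2}\le e .
$$

Hence $|u_t|\le e/\sqrt2<2$ and $|v_t|\le(1+e)/2<2$, so (5)-(6) describe the actual iterates.

The argument $\theta$ of $1+\mathrm i\sqrt{2/T}$ has $\sin\theta=\sqrt{2/(T+2)}\ge1/\sqrt T$. For any $\theta$ with $\sin\theta\ge1/\sqrt T$ and any $T\ge4$, summing a geometric series gives

$$
\sum_{s=0}^{T-1}\sin^2(s\theta)=\frac T2-\frac12\operatorname{Re}\sum_{s=0}^{T-1}e^{2\mathrm is\theta}
\ge\frac T2-\frac1{2\sin\theta}\ge\frac T4. \tag{11}
$$

Finally, $\phi(u_t)=\frac18|z_t|^2\sin^2((t-1)\theta)$, so $\sum_t\phi(u_t)\ge T/32$. Now apply (7). ■

For $C_{\boldsymbol\lambda}=7$ one has $B_T<855\sqrt T$, which (10) exceeds for all $T\ge2\times10^9$.

**Remark 1** The error in [1] is in its equation (50). Lemma 1 of that paper holds for one multiplier fixed over all rounds, but the multiplier substituted into it depends on $\mathbf C\mathbf x_t/\|\mathbf C\mathbf x_t\|$ and so varies with $t$. A fixed multiplier sees only $\sum_t\mathbf C\mathbf x_t$, in which oscillations cancel, whereas the argument needs $\sum_t\|\mathbf C\mathbf x_t\|$. The same distinction is emphasized in [12] for long-term constraints.

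### B. The corrected bound

To force agreement, the multiplier sets must also be large enough.

**Assumption 6** *Every $\Lambda_{jk}$ contains the Euclidean ball of radius $NK/2$.*

The full 1-norm ball of Assumption 5 qualifies when $C_{\boldsymbol\lambda}\ge\sqrt p\,NK/2$, which is automatic if $p\le4D^2$. In particular, the example in Theorem 1 satisfies Assumption 6. The proofs below use Assumption 5 only through the Euclidean bound $\|\boldsymbol\lambda_{jk}\|\le C_{\boldsymbol\lambda}$. They therefore also cover, in every dimension, Euclidean balls of any radius between $NK/2$ and $C_{\boldsymbol\lambda}$.

**Lemma 1** *Under Assumptions 1-6, for either order, all $\epsilon,\eta>0$ and every agent $j$,*

$$
\mathbf{Reg}_T^j\le\frac{\|\mathbf x_1-\mathbf x^*\|^2}{2\epsilon}+\frac{\epsilon T(L+A)^2}{2}
+\frac{TMC_{\boldsymbol\lambda}^2-\|\boldsymbol\lambda_{T+1}\|^2}{2\eta}
+\sum_{t=1}^T(\boldsymbol\lambda_{t+1}-\boldsymbol\nu_t)^\top\mathbf C\mathbf x_t. \tag{12}
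$$

**Proof:** We add three inequalities, one each for the network, the primal step and the dual step.

*Network.* For $\mathbf x\in X^N$, let $\boldsymbol\mu(\mathbf x)$ have blocks $\frac{NK}2(\mathbf x_k-\mathbf x_l)/\|\mathbf x_k-\mathbf x_l\|$ for $(k,l)\in\mathcal E$, with a zero block if $\mathbf x_k=\mathbf x_l$. Assumption 6 gives $\boldsymbol\mu(\mathbf x)\in\Lambda$. Any two nodes are joined by a simple path, and each link of that path appears twice in $\mathcal E$. Thus

$$
\sum_i f_{i,t}(\mathbf x_j)-F_t(\mathbf x)\le K\sum_i\|\mathbf x_j-\mathbf x_i\|
\le\frac{NK}2\sum_{(k,l)\in\mathcal E}\|\mathbf x_k-\mathbf x_l\|=\boldsymbol\mu(\mathbf x)^\top\mathbf C\mathbf x. \tag{13}
$$

*Primal step.* Projection does not increase the distance to $\mathbf x^*$, so (4) and (8) give

$$
\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\|\mathbf x_t-\mathbf x^*\|^2-2\epsilon(\mathbf g_t+\mathbf C^\top\boldsymbol\nu_t)^\top(\mathbf x_t-\mathbf x^*)+\epsilon^2(L+A)^2 .
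$$

By convexity and $\mathbf C\mathbf x^*=\mathbf 0$,

$$
F_t(\mathbf x_t)-F_t(\mathbf x^*)+\boldsymbol\nu_t^\top\mathbf C\mathbf x_t
\le\frac{\|\mathbf x_t-\mathbf x^*\|^2-\|\mathbf x_{t+1}-\mathbf x^*\|^2}{2\epsilon}+\frac{\epsilon(L+A)^2}2. \tag{14}
$$

*Dual step.* Put $\mathbf d=\boldsymbol\lambda_{t+1}-\boldsymbol\lambda_t$. For every $\boldsymbol\mu\in\Lambda$, the optimality condition of the projection in (3) reads

$$
\eta(\boldsymbol\mu-\boldsymbol\lambda_{t+1})^\top\mathbf C\mathbf x_t\le\mathbf d^\top\boldsymbol\mu-\mathbf d^\top\boldsymbol\lambda_{t+1}.
$$

Since $2\mathbf d^\top\boldsymbol\mu\le\|\mathbf d\|^2+MC_{\boldsymbol\lambda}^2$ and $2\mathbf d^\top\boldsymbol\lambda_{t+1}=\|\mathbf d\|^2+\|\boldsymbol\lambda_{t+1}\|^2-\|\boldsymbol\lambda_t\|^2$,

$$
(\boldsymbol\mu-\boldsymbol\lambda_{t+1})^\top\mathbf C\mathbf x_t
\le\frac{MC_{\boldsymbol\lambda}^2+\|\boldsymbol\lambda_t\|^2-\|\boldsymbol\lambda_{t+1}\|^2}{2\eta}. \tag{15}
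$$

Add (13) at $\mathbf x=\mathbf x_t$, (14), and (15) at $\boldsymbol\mu=\boldsymbol\mu(\mathbf x_t)$. Summing over $t$ and using $\boldsymbol\lambda_1=\mathbf 0$ gives (12). ■

The right side of (15) does not involve $\boldsymbol\mu$, so it telescopes however $\boldsymbol\mu$ varies with time. This is the freedom that the argument of [1] lacks. It costs a term of order $T/\eta$, which dictates a long dual step.

**Theorem 2** *Under Assumptions 1-6, the dual-first order with $\epsilon=1/\sqrt T$ and $\eta\ge\sqrt T$ satisfies, for every agent $j$,*

$$
\mathbf{Reg}_T^j\le\frac{\sqrt T}2\Big(\|\mathbf x_1-\mathbf x^*\|^2+MC_{\boldsymbol\lambda}^2+L_{\mathbf x}^2\Big)\le B_T. \tag{16}
$$

*The same bound holds for $\mathbf{Reg}_T$.*

**Proof:** The last sum in (12) vanishes, and $L+A\le L_{\mathbf x}$. ■

One summation by parts handles the original order, in which the only change to the recursion of [1] is the value of the dual step.

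**Theorem 3** *Under Assumptions 1-6, the simultaneous order with $\epsilon=1/\sqrt T$ and $\eta=\sqrt T$ satisfies, for every agent $j$,*

$$
\mathbf{Reg}_T^j\le\frac{\sqrt T}2\Big(\|\mathbf x_1-\mathbf x^*\|^2+MC_{\boldsymbol\lambda}^2+(L+A)(L+3A)+L_{\boldsymbol\lambda}^2\Big)\le3B_T. \tag{17}
$$

*If each $\Lambda_{jk}$ lies in the Euclidean ball of radius $C_{\boldsymbol\lambda}/2$, then $\mathbf{Reg}_T^j\le B_T$. The same bounds hold for $\mathbf{Reg}_T$.*

**Proof:** By (4) and (8), $\|\mathbf x_t-\mathbf x_{t-1}\|\le\epsilon(L+A)$. The last sum in (12) equals

$$
\boldsymbol\lambda_{T+1}^\top\mathbf C\mathbf x_T+\sum_{t=2}^T\boldsymbol\lambda_t^\top\mathbf C(\mathbf x_{t-1}-\mathbf x_t)
\le\frac{\|\boldsymbol\lambda_{T+1}\|^2}{2\eta}+\frac{\eta L_{\boldsymbol\lambda}^2}2+\epsilon TA(L+A).
$$

Substitution gives (17), since $(L+A)(L+3A)\le3L_{\mathbf x}^2$. For the smaller sets $2A\le\Gamma\sqrt MC_{\boldsymbol\lambda}$, so $(L+A)(L+3A)\le(L+2A)^2\le L_{\mathbf x}^2$. ■

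**Remark 2** The proof needs no mixing matrix, spectral gap, or separate recursion for the consensus error, and it treats local and global regret at once. If one abandons dual ascent and sets $\boldsymbol\nu_t=\boldsymbol\mu(\mathbf x_t)$, then (13) and (14) alone suffice. That is a Euclidean version of the sign method of [9], [10]. Inequality (15) is the one addition needed for the dual-first saddle point iteration.

## V. Role of the Modifications

### A. Dual step size

Changing the order alone does not repair the algorithm, and the dual step in Theorem 2 has the right order of magnitude.

**Proposition 1** *In the setting of Theorem 1, replace $\phi(x)$ by $|x|$, with subgradient $0$ at the origin. For $T\ge4$, $\epsilon=1/\sqrt T$ and $1/\sqrt T\le\eta\le\sqrt T$, the dual-first order started at zero has $\mathbf{Reg}_T\ge\frac T9\sqrt{\epsilon/\eta}$.*

**Proof:** Equations (5) and (7) still apply. The dual-first form of (6) gives $u_1=0$, $u_2=\epsilon$ and $u_{t+2}=2(1-\epsilon\eta)u_{t+1}-u_t$. Hence

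$$
u_t=\epsilon\,\frac{\sin((t-1)\theta)}{\sin\theta},\qquad\cos\theta=1-\epsilon\eta,\qquad 0<\theta\le\frac\pi2,
$$

where $1/T\le\epsilon\eta\le\sin^2\theta\le2\epsilon\eta$. The projections are inactive, because $|u_t|\le1$ and

$$
|1-2v_{t+1}|=\frac{|u_{t+1}-u_t|}{\epsilon}\le\frac1{\cos(\theta/2)}\le\sqrt2 .
$$

By (7), (11) and $|\sin|\ge\sin^2$, we get $\mathbf{Reg}_T\ge\frac23\sqrt{\epsilon/(2\eta)}\cdot\frac T4\ge\frac T9\sqrt{\epsilon/\eta}$. ■

### B. Multiplier sets

Assumption 6 cannot be replaced by taking $\Lambda_{jk}$ to be the full 1-norm ball of radius $DNK+1$. Let $p=28^2$, let $\mathbf w=\mathbf 1/28$, and let $X$ be the Euclidean ball of radius 2. Give the three agents the losses $f_i(\mathbf w^\top\mathbf x)$ from (2). Since $\|\mathbf w\|=1$, we have $DNK+1=7$.

Start at zero. Both projections are odd and commute with coordinate permutations, so the iterates keep the form (5), with each scalar multiplied by $\mathbf w$. The constraint $\|v_t\mathbf w\|_1\le7$ forces $|v_t|\le1/4$. Thus $u_{t+1}\ge\min\{2,u_t+\epsilon/2\}$ in either order and for every $\eta$. With $\epsilon=1/\sqrt T$ we get $u_t=2$ for all $t\ge4\sqrt T+1$, and the regret (7) grows linearly.

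### C. Time averages of the unmodified algorithm

For fixed losses, the original algorithm does achieve the rate $B_T/T$ at its averaged plays. This is the averaging argument of [4] combined with (13).

**Proposition 2** *Let Assumptions 1-6 hold and let $f_{i,t}=f_i$ for all $t$. In the simultaneous order with $\epsilon=\eta=1/\sqrt T$, each average $\bar{\mathbf x}_j=\frac1T\sum_t\mathbf x_{j,t}$ satisfies $\sum_i[f_i(\bar{\mathbf x}_j)-f_i(\tilde{\mathbf x}^*)]\le B_T/T$.*

**Proof:** Write $F=F_t$, stack the averages as $\bar{\mathbf x}$, and fix $\boldsymbol\mu=\boldsymbol\mu(\bar{\mathbf x})$. Nonexpansiveness of the projection in (3) gives

$$
(\boldsymbol\mu-\boldsymbol\lambda_t)^\top\mathbf C\mathbf x_t\le\frac{\|\boldsymbol\lambda_t-\boldsymbol\mu\|^2-\|\boldsymbol\lambda_{t+1}-\boldsymbol\mu\|^2}{2\eta}+\frac{\eta L_{\boldsymbol\lambda}^2}2 .
$$

Add (14), average over $t$, and use Jensen's inequality to get $F(\bar{\mathbf x})-F(\mathbf x^*)+\boldsymbol\mu^\top\mathbf C\bar{\mathbf x}\le B_T/T$. Then apply (13) at $\bar{\mathbf x}$. ■

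## VI. Conclusion

With equal step sizes $1/\sqrt T$, the networked Arrow-Hurwicz algorithm can oscillate with nonvanishing amplitude for the whole horizon, and both regret theorems of [1] fail. With dual step $\sqrt T$ and sufficiently large multiplier sets, every agent has $O(\sqrt T)$ regret for the same networks and losses. The claimed constant is recovered either by updating the multipliers first or by confining them to half the radius.

## References

[1] A. Koppel, F. Y. Jakubiec, and A. Ribeiro, "A saddle point algorithm for networked online convex optimization," manuscript. Journal version in *IEEE Trans. Signal Process.*, vol. 63, 2015. Statements and equation numbers cited here are those of the manuscript.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

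[4] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, pp. 205–228, 2009.

[5] B. He, Y. You, and X. Yuan, "On the convergence of primal-dual hybrid gradient algorithm," *SIAM J. Imaging Sci.*, vol. 7, pp. 2526–2537, 2014.

[6] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," *IEEE Trans. Signal Process.*, vol. 63, 2015. arXiv:1408.3693.

[7] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowl. Data Eng.*, vol. 25, pp. 2483–2493, 2013.

[8] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

[9] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," *IEEE Trans. Autom. Control*, vol. 64, 2019. arXiv:1709.08360.

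[10] X. Cao and T. Başar, "Decentralized online convex optimization based on signs of relative states," *Automatica*, vol. 129, 2021.

[11] H. Yu and M. J. Neely, "A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 21, 2020. arXiv:1604.02218.

[12] J. Yuan and A. Lamperski, "Online convex optimization for cumulative constraints," in *Proc. NeurIPS*, 2018. arXiv:1802.06472.
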